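\documentclass[preprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Isotropic Gaussian noise preserves the entanglement order of pure state ensembles, and strong noise reduces it to a single parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider arbitrary ensembles of real or complex pure bipartite states under isotropic Gaussian noise, the evolution along which the complexity parameter of Shekhar and Shukla grows. Two ensembles are called ordered if they can be coupled so that each state of one converts into its partner by local operations and classical communication. The distributions of all their entanglement entropies are then ordered. For normalized ensembles exposed to noise of equal strength, we prove that an existing order is never destroyed. Moreover, two such ensembles whose mean purities differ by $\Delta>0$ are ordered once the noise variance per component exceeds $K/\Delta$, with $K$ a universal constant. Ensembles of equal mean purity never become ordered, unless their Schmidt spectra have the same law. For large subsystems of comparable size $N$, and states with Schmidt eigenvalues $O(1/N)$ whose purities differ at order $1/N$, the purity decides convertibility, up to a vanishing error, already at a small signal-to-noise ratio independent of $N$. For Gaussian ensembles the parameter that decides the order at strong noise is an explicit polynomial in the means and variances. The proofs rest on an exact intertwining relation, which also shows that continuous entanglement monotones of a Haar random state are never negatively correlated.
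\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The entanglement of a pure bipartite state cannot be expressed by one number. By Nielsen's theorem \cite{nielsen}, one state can be converted into another by local operations and classical communication (LOCC) exactly when their Schmidt eigenvalues are related by majorization. This is only a partial order, and two large independent Haar random states are typically incomparable \cite{cffg,jkm}. For an ensemble of states the comparison is harder still, because each entanglement entropy has a distribution. These distributions are well understood for the ergodic, or Haar, ensemble \cite{page,nmv,vpo,bhkrv}.

Shekhar and Shukla \cite{ss,ss23} studied non-ergodic ensembles whose components are independent Gaussians with arbitrary means and variances. They proposed that the approach to the ergodic limit is governed by one function $Y$ of these parameters, the complexity parameter, together with some constants of the evolution. They suggested that noise, by increasing $Y$, gives a route to higher entanglement, and that $Y$ arranges states in a hierarchy. They also stressed that a hierarchy based on average entropies is unreliable. Their evidence consists of closure approximations and numerics for three families of ensembles.

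Three questions underlie this proposal. Does noise respect an existing order between two ensembles? When does it increase entanglement? Can one number really order whole distributions? We address them for a strong notion of order, namely the existence of a coupling under which LOCC conversion succeeds with certainty. Our results are as follows.

(a) Isotropic Gaussian noise preserves the order between any two normalized ensembles, in every dimension and at every noise strength. In addition, the ergodic ensemble satisfies a correlation inequality for the majorization order (Theorem \ref{t1}).

(b) Sufficiently strong noise orders any two normalized ensembles of different mean purity, with a threshold that is uniform in the dimensions. Ensembles of equal mean purity and different Schmidt statistics stay incomparable (Theorem \ref{t2}).

(c) For large subsystems of comparable size, Schmidt eigenvalues $O(1/N)$ and a purity gap of order $1/N$, the same criterion applies to individual noisy states, up to a vanishing error. This happens at a small but fixed signal-to-noise ratio, where the two Schmidt spectra still differ macroscopically (Theorem \ref{t3}).

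(d) For the Gaussian ensembles of \cite{ss}, the order at large $Y$ is decided by an explicit polynomial $\Lambda$ in the means and variances. When $\Lambda\ne0$, its sign tells whether the entanglement eventually rises or falls (Theorem \ref{t4}). For the Brownian and power-law ensembles of \cite{ss}, noise raises it from the start (Corollary \ref{c1} and Theorem \ref{t5}).

The closest earlier results that we know are of two kinds. The singular values of a Gaussian matrix increase stochastically when each singular value of its mean increases \cite{noncentral}. That componentwise order cannot compare two different spectra of equal trace, so it does not apply to entanglement. For Young diagrams, the dominance order is known to be preserved by random removal of a box \cite{bg} and by Schur--Weyl sampling \cite{ow}; these are discrete relatives of (a).

Our main tool is an exact intertwining of the diffusion of Schmidt eigenvalues with a jump diffusion of Dunkl type. We use it together with three known ideas: R\"osler's minimum principle for Dunkl operators \cite{rosler}, the passage from monotone dynamics to positive correlations \cite{harris,hp}, and the ranking of initial conditions by the slowest relaxation mode, familiar from the Mpemba effect \cite{luraz}. None of the approximations of \cite{ss} is used.

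Section \ref{setup} defines the ensembles, the noise and the order. Section \ref{pres} proves that the order is preserved, and section \ref{hier} establishes the single parameter hierarchy. Section \ref{gauss} treats the multiparametric Gaussian ensembles, and section \ref{conc} concludes. The longer calculations are placed in the appendices.

\section{State matrix ensembles under noise}\label{setup}

Let the subsystems have dimensions $2\le N\le M$. A pure state is given by its nonzero $N\times M$ state matrix $C$, with real ($\beta=1$) or complex ($\beta=2$) entries. We regard $C$ as a vector in $\mathbb R^d$, $d=\beta NM$, with inner product $\langle C,X\rangle=\operatorname{Re}\Tr C^\dagger X$ and norm $|C|$.

The Schmidt eigenvalues $\lambda(C)$ are the eigenvalues of $CC^\dagger/|C|^2$. Up to permutation they form a point of the simplex $\Sigma=\{\lambda_i\ge0,\ \sum_i\lambda_i=1\}$, with vertices $e_1,\dots,e_N$. The purity is $S_2=\sum_i\lambda_i^2$ and the von Neumann entropy is $R_1=-\sum_i\lambda_i\ln\lambda_i$.

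An ensemble is a random state matrix. It is normalized if its norm is one, and we then denote it by $\psi$. The matrix $G$ has $d$ independent standard Gaussian components and is independent of the state to which it is added. It represents the ergodic ensemble. We write $\pi$ for the law of $\lambda(G)$, and $\pi(f)$ for the average of $f$. The ergodic mean purity is
\begin{equation}
p=\pi(S_2)=\frac{\beta(N+M-1)+2}{d+2}.
\end{equation}

{\bf The evolution:} In \cite{ss}, the complexity parameter grows by $y=Y-Y_0$ when $1-2\gamma h$ and $b^2$ are multiplied by $e^{-2\gamma y}$ for every variance $h$ and mean $b$. Here $\gamma>0$ is a constant. The resulting ensemble is
\begin{equation}
C(y)=e^{-\gamma y}\,C_s,\qquad C_s=C+\sqrt s\,G,\qquad s=\frac{e^{2\gamma y}-1}{2\gamma}.
\label{noise}
\end{equation}
The prefactor does not affect the state. We therefore work with $C_s$, which is defined for any initial ensemble, Gaussian or not.

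Let $P_t$ be the heat semigroup on the unit sphere of $\mathbb R^d$ whose generator is one quarter of the Laplacian. It commutes with local unitaries, so it acts on symmetric functions on $\Sigma$. For fixed $C$, realize $C_s$ as a Brownian path. The skew product decomposition of Brownian motion \cite{im} gives, for bounded continuous $\Phi$,
\begin{equation}
\E\,\Phi\big(|C_s|,\lambda(C_s)\big)=\E\,\big[P_\tau\Phi(\varrho,\cdot)\big]\big(\lambda(C)\big),
\qquad \varrho=|C_s|,\quad \tau=2\int_0^s\frac{du}{|C_u|^2}.
\label{skew}
\end{equation}
The joint law of $(\varrho,\tau)$ depends only on $|C|$ and $s$, and $\tau$ increases with $s$ along each path.

Put $\partial_{ij}=\partial_i-\partial_j$ and $\nu=(M-N+1)/2$. Let $D_i=\partial_i-\sum_k\lambda_k\partial_k$, the derivative in the direction $e_i-\lambda$. On symmetric polynomials we have $P_t=e^{tL}$, with ({\it appendix} \ref{appA})
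\begin{equation}
L=\sum_{i<j}\lambda_i\lambda_j\,\partial_{ij}^2+\beta\nu\sum_iD_i+\beta\sum_{i<j}\frac{\lambda_iD_i-\lambda_jD_j}{\lambda_i-\lambda_j}.
\label{L}
\end{equation}

{\bf The order:} Let $E_k(\lambda)$ be the sum of the $k$ largest entries of $\lambda$. We write $\lambda\succ\lambda'$ if $E_k(\lambda)\ge E_k(\lambda')$ for all $k$. A state with spectrum $\lambda'$ can be converted by LOCC into one with spectrum $\lambda$ if and only if $\lambda\succ\lambda'$ \cite{nielsen}.

A symmetric function that increases in this order is Schur-convex. Examples are $S_2$ and the negatives of $R_1$, of the R\'enyi entropies and of all other entanglement monotones. By the Schur--Ostrowski criterion \cite{moa}, a symmetric polynomial $f$ is Schur-convex exactly when the polynomial
\begin{equation}
\D f=\frac{\partial_{12}f}{\lambda_1-\lambda_2}
\end{equation}
is nonnegative on $\Sigma$. Note that $\D S_2=2$.

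For two ensembles we write $X'\to X$ if they can be coupled so that $\lambda(X)\succ\lambda(X')$ almost surely. Every entanglement monotone $R$ then satisfies
\begin{equation}
\Pr\{R(X')\ge x\}\ \ge\ \Pr\{R(X)\ge x\}\qquad\text{for all }x.
\end{equation}
As in \cite{ss}, this concerns the individual pure states and not the averaged density matrix. The conversion protocol may depend on the states.

\begin{lemma}\label{l1}
Every continuous Schur-convex function on $\Sigma$ is a uniform limit of Schur-convex polynomials. Further, $X'\to X$ if and only if $\E f(\lambda(X))\ge\E f(\lambda(X'))$ for all Schur-convex polynomials $f$.
\end{lemma}

\begin{proof}
Both facts are standard. The Bernstein polynomials $B_nf(\lambda)=\E f(Z_n/n)$, with $Z_n$ multinomial with parameters $n$ and $\lambda$, are symmetric and converge uniformly to $f$. They satisfy
\[
\partial_{12}B_nf=n\,\E\big[f\big((Z_{n-1}+e_1)/n\big)-f\big((Z_{n-1}+e_2)/n\big)\big].
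\]
The bracket is antisymmetric in the first two counts and is nonnegative when the first is the larger. For $\lambda_1\ge\lambda_2$ such an outcome is at least as likely as its mirror image. Hence $B_nf$ is Schur-convex \cite{rinott}.

By Strassen's theorem \cite{strassen}, the coupling exists if and only if $\Pr\{\lambda(X)\in A\}\ge\Pr\{\lambda(X')\in A\}$ for every closed increasing set $A$. The indicator of $A$ is the decreasing limit, as $n\to\infty$, of the continuous Schur-convex functions $\big(1-n\min_{a\in A}\max_k[E_k(a)-E_k(\lambda)]_+\big)_+$.
\end{proof}

\section{Preservation of the order of the distributions}\label{pres}

\begin{theorem}\label{t1}
Let $f,g$ be continuous and Schur-convex, and let $t\ge0$.

(i) $P_tf$ is Schur-convex. Consequently, if two normalized ensembles satisfy $\psi'\to\psi$, then $\psi'_s\to\psi_s$ for every $s\ge0$.

(ii) $P_t(fg)\ge(P_tf)(P_tg)$, and $\pi(fg)\ge\pi(f)\,\pi(g)$.
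\end{theorem}

Part (i) does not follow from isotropy alone. As shown below, $S_2-p$ is a spherical harmonic of degree four. An isotropic kick through a fixed angle therefore multiplies it by a value of a Gegenbauer polynomial. For some angles this value is negative, and the kick then reverses the order of the mean purities.

The proof consists in finding the equation obeyed by $\D P_tf$. Let $\sigma_{ij}$ exchange $\lambda_i$ and $\lambda_j$. For $i<j$ and any polynomial $q$, not necessarily symmetric, define
\begin{align}
T_{ij}q&=\frac{\lambda_iD_iq-\lambda_jD_jq}{\lambda_i-\lambda_j}+\lambda_j\,\frac{\sigma_{ij}q-q}{(\lambda_i-\lambda_j)^2}\label{T1}\\
&=D_iq+\lambda_j\int_0^1(1-u)\,(\partial_{ij}^2q)\big(\lambda-u(\lambda_i-\lambda_j)(e_i-e_j)\big)\,du.\label{T2}
\end{align}
The second form follows from Taylor's formula. It shows that
\begin{equation}
\widetilde L=\sum_{i<j}\lambda_i\lambda_j\,\partial_{ij}^2+\beta\nu\sum_iD_i+\beta\sum_{i<j}T_{ij}+D_1+D_2+2T_{12}
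\label{Lt}
\end{equation}
acts on polynomial functions on $\Sigma$ without raising the degree. In {\it appendix} \ref{appA} we prove that, for every symmetric polynomial $f$,
\begin{equation}
\D Lf=\big(\widetilde L-(d+2)\big)\,\D f.
\label{inter}
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
By Lemma \ref{l1} we may take $f$ and $g$ to be polynomials.

(i) Suppose a polynomial $q$ attains its minimum over $\Sigma$ at $\lambda$. We check that every term of $\widetilde Lq(\lambda)$ is nonnegative. First, $D_iq\ge0$ for all $i$. Since $\sum_i\lambda_iD_iq=0$, each product $\lambda_iD_iq$ vanishes. Next, $\partial_{ij}^2q\ge0$ whenever $\lambda_i\lambda_j>0$. If $\lambda_i\ne\lambda_j$, eq.~(\ref{T1}) gives $T_{ij}q=\lambda_j(\sigma_{ij}q-q)/(\lambda_i-\lambda_j)^2\ge0$. If $\lambda_i=\lambda_j$, eq.~(\ref{T2}) gives $T_{ij}q=D_iq+\frac12\lambda_j\partial_{ij}^2q\ge0$.

Hence, for $\epsilon>0$, the inequality $(1-\epsilon\widetilde L)q\ge0$ on $\Sigma$ implies $q\ge0$, as one sees at a minimum of $q$. On the finite dimensional space of polynomials of bounded degree we have $e^{t\widetilde L}=\lim_n(1-t\widetilde L/n)^{-n}$, so $e^{t\widetilde L}$ preserves nonnegativity. Eq.~(\ref{inter}) now gives
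\begin{equation}
\D P_tf=e^{-(d+2)t}\,e^{t\widetilde L}\,\D f\ \ge\ 0.
\label{semi}
\end{equation}
By eq.~(\ref{skew}), the noise acts on normalized states as the average $\E P_\tau$, with the same law of $\tau$ for all of them. Lemma \ref{l1} gives the statement on ensembles.

(ii) We have $L(fg)-fLg-gLf=2\Gamma(f,g)$, where
\begin{equation}
\Gamma(f,g)=\sum_{i<j}\lambda_i\lambda_j\,(\partial_{ij}f)(\partial_{ij}g).
\label{Gam}
\end{equation}
For Schur-convex $f$ and $g$ both derivatives have the sign of $\lambda_i-\lambda_j$, so $\Gamma(f,g)\ge0$. Differentiating $P_u(P_{t-u}f\cdot P_{t-u}g)$ in $u$ and using (i),
\[
P_t(fg)-(P_tf)(P_tg)=2\int_0^tP_u\,\Gamma(P_{t-u}f,P_{t-u}g)\,du\ \ge\ 0.
\]
The limit $t\to\infty$ gives the inequality for $\pi$.
\end{proof}

For $f=S_2$, eq.~(\ref{semi}) shows that $P_tS_2-e^{-(d+2)t}S_2$ is constant. Averaging over $\pi$ fixes the constant:
\begin{equation}
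P_t(S_2-p)=e^{-(d+2)t}\,(S_2-p).
\label{eig}
\end{equation}

\begin{corollary}\label{c1}
If every state of the ensemble $C$ is separable, then $G\to C_{s'}\to C_s$ for all $s'\ge s\ge0$. If every state of $C$ is maximally entangled, both arrows are reversed.
\end{corollary}

\begin{proof}
A Schur-convex function is largest at $e_1$. Hence $P_{t+u}f(e_1)=P_u(P_tf)(e_1)\le P_tf(e_1)$, and $P_tf(e_1)$ decreases to $\pi(f)$. Now condition on $C$ and apply eq.~(\ref{skew}), in which $\tau$ increases with $s$. For the second claim, use that a Schur-convex function is smallest at the centre of $\Sigma$.
\end{proof}

Theorem \ref{t1} also places every noisy normalized ensemble between two one-parameter families, those started from a product state and from a maximally entangled state.

\section{Single parameter hierarchy of the distributions}\label{hier}

We now turn to ensembles that are not comparable initially.

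\subsection{Arbitrary dimensions}

\begin{theorem}\label{t2}
There is a universal constant $K$ with the following property. Let $\psi,\psi'$ be normalized ensembles with the same $N,M,\beta$. Put $\Delta=\E S_2(\psi)-\E S_2(\psi')$ and $\Delta_0=\E S_2(\psi)-p$.

(i) If $\Delta>0$, then $\psi'_s\to\psi_s$ for all $s\ge K/\Delta$.

(ii) If $\psi'_s\to\psi_s$ for some $s>0$, then either $\Delta>0$, or $\lambda(\psi)$ and $\lambda(\psi')$ have the same law.

(iii) Let $\Delta_0\ne0$ and $s'\ge s\ge K/|\Delta_0|$. Then $G\to\psi_{s'}\to\psi_s$ if $\Delta_0>0$, and both arrows are reversed if $\Delta_0<0$.
\end{theorem}

Put $r=1/s$ and first let $\psi$ be fixed. The law of $\sqrt r\,\psi+G$ has density $\exp(\sqrt r\langle\psi,X\rangle-r/2)$ with respect to that of $G$. Averaging over the norm of $X$ and over its Schmidt bases, we find that $\lambda(\psi_s)$ has the density
\begin{equation}
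F_r(\lambda)=e^{-r/2}\sum_{n\ge0}r^na_n(\lambda;\psi),\qquad
a_n(\lambda;\psi)=\frac{\E|G|^{2n}}{(2n)!}\;\E\big\langle\psi,U\sqrt\lambda\,V\big\rangle^{2n}
\label{F}
\end{equation}
with respect to $\pi$. Here $U,V$ are independent Haar orthogonal or unitary matrices, and $\sqrt\lambda$ is the $N\times M$ matrix with diagonal $\sqrt{\lambda_i}$. The following bounds are proved in {\it appendix} \ref{appB}.

\begin{lemma}\label{l2}
Each $a_n$ is a symmetric polynomial of degree at most $n$. On $\Sigma$,
\begin{equation}
0\le a_n\le\min\Big\{9^n,\ \frac{\E|G|^{2n}}{(2n)!}\Big\},\qquad |\D a_n|\le8n^4\max_\Sigma a_n.
\label{an}
\end{equation}
The coefficients $a_0$ and $a_1$ are constant, and
\begin{equation}
a_2={\rm const}+\tfrac12\kappa\,\big(S_2(\psi)-p\big)\big(S_2(\lambda)-p\big),
\label{a2}
\end{equation}
where $\kappa\ge1/8$ depends only on $N,M,\beta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t2}]
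We average eq.~(\ref{F}) over each ensemble and use primes for $\psi'$.

(i) Apply $\D$ to a partial sum, of order at least two, of $\sum_nr^n(a_n-a_n')$. By Lemma \ref{l2} the result is at least
\[
\frac{r^2\Delta}{8}-16\sum_{n\ge3}n^4(9r)^n.
\]
Since $\Delta\le1$, this is nonnegative for $r\le\Delta/K$ if $K$ is a large enough universal constant. The series converges uniformly, so $F_r-F_r'$ is continuous and Schur-convex. Its $\pi$-average is zero. For Schur-convex $f$, Theorem \ref{t1}(ii) therefore gives
\[
\E f(\lambda(\psi_s))-\E f(\lambda(\psi'_s))=\pi\big(f\,(F_r-F_r')\big)\ge0.
\]

(ii) By eqs.~(\ref{skew}) and (\ref{eig}), the mean purities of $\psi_s$ and $\psi_s'$ differ by $\Delta\,\E e^{-(d+2)\tau}$. The order thus forces $\Delta\ge0$. Suppose $\Delta=0$. As $S_2$ is strictly Schur-convex, the coupled spectra coincide almost surely. On symmetric polynomials of bounded degree, $L$ is self-adjoint and nonpositive in $L^2(\pi)$, so $\E e^{\tau L}$ is invertible there. Hence every symmetric polynomial has the same average for $\lambda(\psi)$ as for $\lambda(\psi')$, and the two laws agree.

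(iii) We have $\partial_rF_r=e^{-r/2}\sum_n(nr^{n-1}-r^n/2)\,a_n$. Let $\Delta_0>0$ and $r\le1/18$. Applying $\D$ to a partial sum of order at least two gives at least
\[
\frac{r\Delta_0}{8}-8\sum_{n\ge3}n^5\,9^n\,r^{n-1}.
\]
This is nonnegative for $r\le\Delta_0/K$, after enlarging $K$. Thus $F_r-F_{r'}$ is Schur-convex for $0\le r'\le r\le\Delta_0/K$, where $F_0=1$. We conclude as in (i). For $\Delta_0<0$ the same argument applies to $-F_r$.
\end{proof}

{\bf The scale of the threshold:} No threshold that tends to zero with increasing dimension can replace $K/\Delta$. Let $\psi$ and $\psi'$ have the nonzero Schmidt eigenvalues $(\frac12,\frac12)$ and $(\frac35,\frac15,\frac15)$, so that $\Delta=0.06$. Testing on the increasing sets $\{E_1\ge1-\epsilon\}$ shows that $\psi'_s\to\psi_s$ requires $F_r(e_1)\ge F'_r(e_1)$. Take $s=3/(5\beta)$. By eq.~(\ref{vertex}) below, $e^{r/2}F_r(e_1)\le6^\beta$, whereas $F_r'(e_1)\to\infty$ as $N\to\infty$. So the order fails at this $s$ for all large $N$.

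\subsection{Large $N$ limit}

The signal-to-noise ratio of $\psi_s$ is $\eta=1/(sd)$, and Theorem \ref{t2} requires $\eta$ to be of order $1/d$ or less. The example above shows why: an exact coupling has to handle even the very rare states close to a product state. For typical states much weaker noise is enough.

\begin{theorem}\label{t3}
Fix $c\in(0,1]$ and $B,\delta>0$. There is $\eta_0=\eta_0(c,B,\delta)>0$ with the following property. Let $N\to\infty$ with $N/M\to c$. Let $\psi,\psi'$ be deterministic normalized states, with all Schmidt eigenvalues at most $B/N$ and with $S_2(\psi)-S_2(\psi')\ge\delta/N$. Fix $\eta\in(0,\eta_0]$ and put $s=1/(\eta d)$. The two noise matrices may be independent, or coupled in any way.

(i) The state $\psi'_s$ can be converted by LOCC into $\psi_s$, up to a trace norm error that tends to zero in probability.

(ii) If $\beta=2$ and $c<1$, the conversion is exact with probability tending to one.
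\end{theorem}

The proof is given in {\it appendix} \ref{appC}. It also shows that the two limiting Schmidt densities are different. Thus the states still remember their origin, yet all $N-1$ of Nielsen's inequalities are settled by the initial purity.

\section{Application to multiparametric Gaussian ensembles}\label{gauss}

The ensembles of \cite{ss} are not normalized before the evolution (\ref{noise}). For them the role of the mean purity is taken by
\begin{equation}
\Lambda(C)=\E\,H(C),\qquad H(C)=\Tr(CC^\dagger)^2-p\,|C|^4.
\end{equation}
By eq.~(\ref{eig}), $H$ is a harmonic polynomial of degree four. Hence $\Lambda(C(y))=e^{-4\gamma y}\Lambda(C)$. When $\Lambda\neq0$, the quantity $-(4\gamma)^{-1}\ln|\Lambda|$ therefore differs from $Y$ by a constant of the evolution.

\begin{theorem}\label{t4}
Fix $N,M,\beta$, and let $C,C'$ be Gaussian ensembles with arbitrary means and covariances.

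(i) If $\Lambda(C)>\Lambda(C')$, then $C'(y)\to C(y)$ for all sufficiently large $y$.

(ii) If $\Lambda(C)>0$, then $G\to C(y')\to C(y)$ for all sufficiently large $y$ and all $y'\ge y$. If $\Lambda(C)<0$, both arrows are reversed.

(iii) As $s\to\infty$, the density of $\lambda(C(y))$ with respect to $\pi$ is, uniformly on $\Sigma$,
\begin{equation}
1+\frac{\kappa\,\Lambda(C)}{2s^2}\,(S_2-p)+O(s^{-3}).
\end{equation}
\end{theorem}

\begin{proof}
By eq.~(\ref{F}), the density is
\[
F_r=\sum_{n\ge0}\E\Big[e^{-r|C|^2/2}\,(r|C|^2)^n\,a_n(\lambda;C/|C|)\Big].
\]
Put $m=\E|C|^2$. A Gaussian vector satisfies $\E|C|^{2n}\le(2n-1)!!\,m^n$. Also $\E|G|^{2n}=2^n(d/2)_n$, where $(x)_n$ is the rising factorial. By eq.~(\ref{an}) the $n$th term is at most $(rmd/2)^n$, and for $r\le1$ its $r$-derivative is $O\big(nr^{n-1}(md/2)^n\big)$. Applying $\D$ costs a further factor $8n^4$.

So the terms $n\ge3$ contribute $O(r^3)$ to $F_r$ and to $\D F_r$, and $O(r^2)$ to $\D\partial_rF_r$. The terms $n\le1$ do not depend on $\lambda$. Eq.~(\ref{a2}) then gives
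\[
\D F_r=\kappa\Lambda r^2+O(r^3),\qquad \D\partial_rF_r=2\kappa\Lambda r+O(r^2).
\]
Parts (i) and (ii) follow from Theorem \ref{t1}(ii), as in the proof of Theorem \ref{t2}. Part (iii) follows from eq.~(\ref{a2}) and $\pi(F_r)=1$.
\end{proof}

{\bf Explicit form of $\Lambda$:} Let the real components of $C$ be independent. Let $C_{kl}$ have mean $b_{kl}$, and variance $h_{kl}$ in each of its $\beta$ components. For a real $N\times M$ array $h$ define
\[
Q(h)=\sum_k\Big(\sum_lh_{kl}\Big)^2+\sum_l\Big(\sum_kh_{kl}\Big)^2+\varepsilon\sum_{k,l}h_{kl}^2-p\Big(\sum_{k,l}h_{kl}\Big)^2,
\qquad\varepsilon=\frac{2(1-p)}{\beta}-1.
\]
With $\tilde b_{kl}=|b_{kl}|^2$, Wick's theorem gives
\begin{equation}
\Lambda=Q(\beta h+\tilde b)-Q(\tilde b)+H(b).
\end{equation}
Decompose $h$ orthogonally into a constant, a centred function $h_A$ of the row, a centred function $h_B$ of the column, and a remainder $h_{AB}$ with zero row and column sums. The constant drops out, because $N+M+\varepsilon=pNM$, and
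\begin{equation}
Q(h)=(M+\varepsilon)\,|h_A|^2+(N+\varepsilon)\,|h_B|^2+\varepsilon\,|h_{AB}|^2.
\label{Q}
\end{equation}

For real states $\varepsilon=1-2p$, which is positive when $(N-2)(M-2)>4$. In these dimensions every centred real ensemble with a nonconstant profile has $\Lambda>0$. All its entropies therefore eventually increase in distribution towards their ergodic laws, as expected in \cite{ss}.

For complex states $\varepsilon=-p$. A centred ensemble whose profile is nonconstant but has constant row and column sums, such as a periodic band, has $\Lambda<0$. At large $Y$ it is more entangled than the ergodic ensemble, and further noise lowers its entanglement.

In particular, $Y$ alone does not fix the hierarchy. For $\beta=2$ and $N=M$, the centred ensembles with profiles $h_0(1+\delta_{kl})$ and $h_0(1+\delta_{l1})$ have the same set of variances, and hence the same $Y$. By eq.~(\ref{Q}) they approach the ergodic limit from opposite sides.

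For a class of profiles the increase holds at every noise strength.

\begin{theorem}\label{t5}
Let $C$ be centred Gaussian with independent components and $h_{kl}=1/(\omega+u_kv_l)$, where $\omega,u_k,v_l\ge0$ and all the denominators are positive. Then $G\to C_{s'}\to C_s$ for all $s'\ge s\ge0$.
\end{theorem}

\begin{proof}
Let $\Phi_s$ be the Lebesgue density of $UC_sV$, with $U,V$ Haar distributed. Let $u,v$ be the diagonal matrices with entries $u_k,v_l$. For Hermitian $M\times M$ matrices $W$, put $\chi(W)=\E\exp(-\frac12\Tr vV^\dagger WV)$. This function is convex and depends only on the spectrum of $W$. For $Z=u^{1/2}UX$, the matrices $Z^\dagger Z$ and $ZZ^\dagger\oplus0$ have the same spectrum. Hence
\[
\Phi_0(X)\ \propto\ e^{-\omega|X|^2/2}\;\E\,\chi\big(u^{1/2}U\,XX^\dagger\,U^\dagger u^{1/2}\oplus0\big).
\]
The last factor is a convex, conjugation invariant function of $XX^\dagger$. So $\Phi_0$ is Schur-convex in $\lambda$ on every sphere $|X|={\rm const}$. As $\Phi_s(X)=\E\,\Phi_0(X+\sqrt s\,G)$, eq.~(\ref{skew}) and Theorem \ref{t1}(i) give the same property for $\Phi_s$.

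Let $f$ be a Schur-convex polynomial. The gradient of $f(\lambda(X))$ is tangent to the spheres and is $O(1/|X|)$. The heat equation and an integration by parts give
\[
\frac{d}{ds}\,\E f(\lambda(C_s))=-\frac12\int\nabla f\cdot\nabla\Phi_s\,dX=-2\int\frac{\Gamma(f,\Phi_s)}{|X|^2}\,dX\le0,
\]
with $\Gamma$ taken at fixed $|X|$. Finally, $\E f(\lambda(C_s))\to\pi(f)$ as $s\to\infty$.
\end{proof}

We can now treat the three real ensembles simulated in \cite{ss}.

(i) {\bf Brownian ensemble (BE):} The first column has variance $1$ and the others have variance $1/(1+\mu)$. Up to a factor this is $C+\sqrt s\,G$ with $s=1/\mu$, where $C$ consists of one standard Gaussian column. By Corollary \ref{c1}, the whole family is totally ordered by $\mu$.

(ii) {\bf Power-law ensemble (PE):} Here $1/h_{kl}=1+k(l-1)/(ab)$ with constants $a,b>0$, so Theorem \ref{t5} applies. Every member is less entangled than the ergodic ensemble, and noise increases its entanglement from the start.

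(iii) {\bf Exponential ensemble (EE):} Here $h_{kl}=e^{-k(l-1)/(ab)}$. For $N\ge5$, eq.~(\ref{Q}) gives $\Lambda>0$, and Theorem \ref{t4} gives the increase at large $Y$.

Theorem \ref{t4} also ranks, at large $Y$, any two members of these families whose values of $\Lambda$ differ.

\section{Conclusion}\label{conc}

We have compared entanglement distributions through couplings that allow LOCC conversion. Isotropic Gaussian noise preserves this order between normalized ensembles. When strong enough, it also creates the order, in the direction set by the mean purity. For the Gaussian ensembles of \cite{ss} the corresponding number is $\Lambda$. A single parameter hierarchy of whole distributions therefore does exist at strong noise. Its parameter depends on where the variances sit in the state matrix, which $Y$ does not record.

The results have limits. They concern the evolution (\ref{noise}), and varying $a,b$ in PE or EE is a different path, for which we claim no monotonicity. For EE we have shown the increase only at large $Y$. Theorem \ref{t3} needs Schmidt eigenvalues $O(1/N)$, and its exact form is proved only for complex states with $c<1$. It would be useful to know the smallest noise that orders a given pair of ensembles, and which non-Gaussian isotropic noises satisfy Theorem \ref{t1}(i).

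\appendix

\section{Derivation of eqs.~(\ref{L}) and (\ref{inter})}\label{appA}

Let $w_1,\dots,w_N$ be the eigenvalues of $XX^\dagger$. Where they are distinct, second order perturbation theory gives \cite{bru}
\[
\nabla w_i\cdot\nabla w_j=4w_i\delta_{ij},\qquad \nabla^2w_i=2\beta M+2\beta\sum_{j\ne i}\frac{w_i+w_j}{w_i-w_j}.
\]
So $\frac14\nabla^2$ acts on symmetric polynomials in $w$ as
\[
A=\sum_iw_i\partial_i^2+\beta\nu\sum_i\partial_i+\beta\sum_{i<j}K_{ij},\qquad K_{ij}=\frac{w_i\partial_i-w_j\partial_j}{w_i-w_j}.
\]
Any symmetric polynomial on $\Sigma$ is the restriction of a homogeneous symmetric polynomial $f$ of some degree $n\ge2$. This has degree $2n$ in $X$. Removing the radial part of the Laplacian gives
\begin{equation}
Lf=Af-n(n-1+d/2)\,f\qquad\text{on }\Sigma.
\label{LA}
\end{equation}
By Euler's relation and $\beta\nu N+\beta N(N-1)/2=d/2$, this is eq.~(\ref{L}).

Put $g_{ij}=\partial_{ij}f/(w_i-w_j)$, $g=g_{12}=\D f$ and $\zeta=w_1-w_2$. For $j\ge3$ put $x_j=w_1-w_j$ and $y_j=w_2-w_j$. Since $K_{ij}=\partial_j+w_i(w_i-w_j)^{-1}\partial_{ij}$, we have $[\partial_i,K_{ij}]f=-w_jg_{ij}/(w_i-w_j)$. Together with $\partial_{12}f=\zeta g$, this gives
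\[
\partial_{12}Af=A(\zeta g)+\zeta(\partial_1+\partial_2)g-\beta\,\frac{w_1+w_2}{\zeta}\,g-\beta\sum_{j\ge3}w_j\Big(\frac{g_{1j}}{x_j}-\frac{g_{2j}}{y_j}\Big).
\]
By the product rule,
\[
A(\zeta g)=\zeta Ag+2\zeta K_{12}g+\beta\,\frac{w_1+w_2}{\zeta}\,g+\beta g\sum_{j\ge3}w_j\Big(\frac1{x_j}-\frac1{y_j}\Big).
\]
The terms in $(w_1+w_2)/\zeta$ cancel, leaving
\begin{equation}
\partial_{12}Af=\zeta\,(A+\partial_1+\partial_2+2K_{12})\,g+\beta\sum_{j\ge3}w_j\Big(\frac{g_{2j}-g}{y_j}-\frac{g_{1j}-g}{x_j}\Big).
\label{mid}
\end{equation}

Now $x_jg_{1j}-y_jg_{2j}=\partial_{12}f=(x_j-y_j)g$. Hence $x_j(g_{1j}-g)=y_j(g_{2j}-g)$; call this common value $m_j$. The last bracket in eq.~(\ref{mid}) equals
\[
m_j\Big(\frac1{y_j^2}-\frac1{x_j^2}\Big)=\zeta\Big(\frac{m_j}{x_j^2y_j}+\frac{m_j}{x_jy_j^2}\Big)=\zeta\Big(\frac{g_{2j}-g}{x_j^2}+\frac{g_{1j}-g}{y_j^2}\Big).
\]
By the symmetry of $f$, $g_{2j}=\sigma_{1j}g$ and $g_{1j}=\sigma_{2j}g$. Therefore $\D Af=\widetilde Ag$, with
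\[
\widetilde A=A+\partial_1+\partial_2+2K_{12}+\beta\sum_{i\le2<j}w_j\,\frac{\sigma_{ij}-1}{(w_i-w_j)^2}.
\]

The polynomial $g$ is homogeneous of degree $n-2$. It is invariant under $\sigma_{12}$, and under $\sigma_{ij}$ for $i,j\ge3$. Comparing with eqs.~(\ref{T1}) and (\ref{Lt}), and using Euler's relation again,
\[
\widetilde Lg=\widetilde Ag-(n-2)(n+1+d/2)\,g\qquad\text{on }\Sigma.
\]
Since $n(n-1+d/2)-(n-2)(n+1+d/2)=d+2$, applying $\D$ to eq.~(\ref{LA}) gives eq.~(\ref{inter}). The calculation assumed distinct coordinates, but both sides are polynomials, so the identity holds on all of $\Sigma$.

\section{Derivation of eqs.~(\ref{an}) and (\ref{a2})}\label{appB}

Let $q_n=\E\langle\psi,U\sqrt\lambda\,V\rangle^{2n}$, so that $0\le q_n\le1$. This is a homogeneous polynomial of degree $2n$ in the $\sqrt{\lambda_i}$, invariant under their permutations and sign changes. It is therefore a homogeneous symmetric polynomial of degree $n$ in $\lambda$. In particular $a_0$ and $a_1$ are constant on $\Sigma$.

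{\bf Size of $a_n$:} We use the comparison of Haar and Gaussian matrices from \cite{mp}. Let $Z$ be an $N\times N$ real or complex Ginibre matrix with $\E|Z_{ij}|^2=1$. Write $Z=UW$ with $W=(Z^\dagger Z)^{1/2}$. Then $U$ is Haar distributed and independent of $W$, and $\E W=\alpha\,\mathbb I$ for a scalar $\alpha$. Since $\E\Tr W^2=N^2$ and $\E\Tr W^4\le3N^3$, H\"older's inequality gives $\alpha^2\ge N/3$. By Jensen's inequality, for any fixed $T$,
\[
\E(\operatorname{Re}\Tr UT)^{2n}\le\alpha^{-2n}\,\E(\operatorname{Re}\Tr ZT)^{2n}\le(2n-1)!!\,\Big(\frac{3|T|^2}{\beta N}\Big)^n.
\]
Take $T=\sqrt\lambda\,V\psi^\dagger$. By invariance we may assume that $\psi$ is diagonal, with Schmidt eigenvalues $x_j$. Then $|T|^2=\sum_{i,j}\lambda_ix_j|V_{ij}|^2$ is a convex combination, so
\[
\E|T|^{2n}\le\E|V_{11}|^{2n}\le(2n-1)!!\,M^{-n}.
\]
Thus $q_n\le(3/d)^n(2n)!$. We also have $\E|G|^{2n}\le(d+2n)^n$. For $n\le d$ these give $a_n\le9^n$. For $n>d$, the bound $q_n\le1$ gives $a_n\le(3n)^n/(2n)!\le3^n$.

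{\bf Size of $\D a_n$:} Let $a$ have degree at most $n$, and let $\|a\|$ be its maximum modulus on $\Sigma$. Markov's inequality on the segment from $\lambda$ to $e_i$ gives $\|D_ia\|\le2n^2\|a\|$. As $\partial_{12}=D_1-D_2$, we get $\|\partial_{12}^2a\|\le16n^4\|a\|$. For symmetric $a$, the function $\partial_{12}a$ vanishes at $\lambda-\frac12(\lambda_1-\lambda_2)(e_1-e_2)$. The mean value theorem then gives $\|\D a\|\le8n^4\|a\|$.

{\bf Value at a vertex:} For $\lambda=e_1$ the overlap has the law of $(\sum_jx_jp_j)^{1/2}\,\xi$. Here $(p_j)$ is Dirichlet distributed with all parameters $\beta/2$, and $\xi$ is one coordinate of an independent uniform unit vector in $\mathbb R^{\beta M}$. Their moments give
\begin{equation}
a_n(e_1;\psi)=\frac{(d/2)_n}{2^n\,(\beta N/2)_n\,(\beta M/2)_n}\;[z^n]\prod_j(1-zx_j)^{-\beta/2},
\label{vertex}
\end{equation}
where $[z^n]$ extracts a Taylor coefficient. The prefactor is at most $\beta^{-n}$, and tends to $\beta^{-n}$ as $N\to\infty$.

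{\bf The coefficient $a_2$:} The function $q_2$ is unchanged when $x$ and $\lambda$ are exchanged, and it is a symmetric quadratic polynomial in each. It is therefore affine in each of $S_2(x)-p$ and $S_2(\lambda)-p$. When $\lambda$ has the law $\pi$, the matrix $U\sqrt\lambda\,V$ is uniform on the sphere, so $\pi(q_2)$ does not depend on $x$. This rules out the two linear terms and proves the form (\ref{a2}). Eq.~(\ref{vertex}) with $n=2$ then gives
\[
\kappa\,(1-p)=\frac{d+2}{2(\beta N+2)(\beta M+2)}\ \ge\ \frac18.
\]

\section{Proof of Theorem \ref{t3}}\label{appC}

It suffices to argue along subsequences on which the empirical laws of $N\lambda_i(\psi')$ and $N\lambda_i(\psi)$ converge, say to $\xi_0$ and $\xi_1$. These laws live on $[0,B]$ and have mean one. Put
\[
\xi_\theta=(1-\theta)\xi_0+\theta\xi_1,\qquad\delta_n=\int t^n\,d(\xi_1-\xi_0),
\]
so that $\delta_1=0$ and $\delta_2\ge\delta$. Constants in $O(\cdot)$ depend only on $c,B,\delta$, and $\eta$ is taken small.

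The matrix $X=\sqrt{\eta N}\,\psi_s$ is the sum of $\sqrt{\eta N}\,\psi$ and a Gaussian matrix with entries of variance $1/M$. Define $X'$ from $\psi'$ in the same way. Both have bounded operator norm with probability tending to one. We use two published results.

(A) \cite{ds} The empirical spectral laws of $X'X'^\dagger$ and $XX^\dagger$ converge to deterministic laws $\mu_0$ and $\mu_1$. More generally, $\xi_\theta$ determines a law $\mu_\theta$, with bounded support and mean $1+\eta$, whose Cauchy transform $\mathcal G(z)=\int d\mu_\theta(x)/(z-x)$ is given near infinity by
\begin{equation}
\mathcal G=\frac{g}{u},\quad z=\phi(w)=wu^2+(1-c)u,\quad u=1+cg,\quad g(w)=\int\frac{d\xi_\theta(t)}{w-\eta t}.
\label{DS}
\end{equation}
Here $w\sim z$. This is the equation of \cite{ds}, written in the variable $w=z(1-c\mathcal G)^2-(1-c)(1-c\mathcal G)$.

(B) \cite{vlm} Let $\beta=2$ and $c<1$. Form the law (\ref{DS}) with $N/M$ in place of $c$, and with the empirical law of $N\lambda_i(\psi')$ in place of $\xi_\theta$. If a fixed neighbourhood of a compact interval avoids its support for all large $N$, then with probability tending to one $X'X'^\dagger$ has no eigenvalue in that interval.

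{\bf Variation of the limiting law:} Let
\[
J(w)=\sum_{n\ge2}\frac{\eta^n\delta_n}{n\,w^n},
\]
so that $\partial_\theta g=-J'$ at fixed $w$. Differentiate eq.~(\ref{DS}) in $\theta$ at fixed $z$. Using $\phi'=u^2+c(2wu+1-c)g'$, we obtain $du/d\theta=-cu^2J'/\phi'$. Since $\mathcal G=(1-1/u)/c$, it follows that $d\mathcal G/d\theta=-J'/\phi'=-dJ/dz$. For a polynomial $f$, integration by parts on a large contour gives
\begin{equation}
\frac{d}{d\theta}\int f\,d\mu_\theta=\frac1{2\pi i}\oint f'(\phi(w))\,J(w)\,\phi'(w)\,dw.
\label{var}
\end{equation}

For $|w|\ge\sqrt c/2$ the functions $\phi$ and $J$ are analytic and real on the real axis, with
\[
\phi=w+1+c+\frac cw+O(\eta),\qquad J=\frac{\eta^2\delta_2}{2w^2}+O(\eta^3).
\]
The function $\operatorname{Im}\phi(\rho e^{i\alpha})/\sin\alpha$ is smooth, even and periodic in $\alpha$. Near $\rho=\sqrt c$ it equals $\rho-c/\rho+O(\eta)$, also after differentiation. By the implicit function theorem it vanishes on a smooth closed curve $w(\alpha)=\rho(\alpha)e^{i\alpha}$, with $\rho$ even and $\rho=\sqrt c+O(\eta)$ in $C^2$.

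On this curve $x(\alpha)=\phi(w(\alpha))$ is real, even and periodic, and equals $1+c+2\sqrt c\cos\alpha+O(\eta)$ in $C^2$. Hence
\[
x'(\alpha)=-\big(2\sqrt c+O(\eta)\big)\sin\alpha,\qquad
\operatorname{Im}J(w(\alpha))=-\frac{\eta^2\delta_2}{c}\big(\cos\alpha+O(\eta)\big)\sin\alpha.
\]
In particular $x$ decreases from $x^+_\theta=x(0)$ to $x^-_\theta=x(\pi)$. Define
\[
\Omega_\theta(\alpha)=\frac1\pi\int_0^\alpha x'(t)\operatorname{Im}J(w(t))\,dt
=\frac{2\eta^2\delta_2}{\pi\sqrt c}\int_0^\alpha\sin^2t\,\big(\cos t+O(\eta)\big)\,dt.
\]
Moving the contour in eq.~(\ref{var}) to the curve turns its right side into $\int_0^\pi f'(x(\alpha))\,\Omega_\theta'(\alpha)\,d\alpha$. The choice $f(x)=x$ shows that $\Omega_\theta(\pi)=0$.

For $0<\alpha\le\pi/2$ the last integral in the definition of $\Omega_\theta$ is $\frac13\sin^3\alpha+O(\eta\alpha^3)$, which is positive. For $\pi/2\le\alpha<\pi$ we use $\Omega_\theta(\pi)=0$ and estimate the integral over $[\alpha,\pi]$ in the same way. Thus $\Omega_\theta>0$ on $(0,\pi)$.

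Regard $\Omega_\theta$ as a continuous function of $x$, equal to zero outside $[x_\theta^-,x_\theta^+]$, and put $k=\int_0^1\Omega_\theta\,d\theta$. One more integration by parts gives $\int f\,d(\mu_1-\mu_0)=\int f''k\,dx$ for all polynomials $f$. The supports are bounded and the means agree, so
\begin{equation}
k(x)=\int(t-x)_+\,d(\mu_1-\mu_0)(t)=\int(x-t)_+\,d(\mu_1-\mu_0)(t).
\label{k}
\end{equation}
By construction $k\ge0$ everywhere, and $k>0$ on $(x_1^-,x_1^+)$.

{\bf Part (i):} For $0<v<1$ let
\[
\ell_j(v)=\min_x\Big[vx+\int(t-x)_+\,d\mu_j(t)\Big],\qquad j=0,1.
\]
This is the integral over $[0,v]$ of the decreasing quantile function of $\mu_j$, and it extends continuously to $[0,1]$. By eq.~(\ref{k}), $\ell_1\ge\ell_0$. The probability vectors
\[
\lambda^{(j)}_i=\frac{\ell_j(i/N)-\ell_j((i-1)/N)}{1+\eta}
\]
therefore satisfy $\lambda^{(1)}\succ\lambda^{(0)}$. By (A) and the norm bound, their $\ell^1$ distances to the ordered spectra of $\psi_s$ and $\psi'_s$, respectively, tend to zero in probability. Replacing those spectra by $\lambda^{(1)}$ and $\lambda^{(0)}$ thus changes the normalized states by $o(1)$. Nielsen's protocol for the modified states converts $\psi_s'$ into $\psi_s$ with error $o(1)$.

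{\bf Part (ii):} Let $c<1$. By the argument principle, $\phi$ maps the exterior of the curve conformally onto the complement of $[x_\theta^-,x_\theta^+]$. On that exterior $u=1+c/w+O(\eta)$ stays away from zero, because $c<\sqrt c$. Hence $\mathcal G$ is analytic and bounded off $[x_\theta^-,x_\theta^+]$. So $\mu_\theta$ is supported in this interval and has no atoms.

The endpoints $x_\theta^\pm$ are the values of $\phi$ at its two simple critical points $w=\pm\sqrt c+O(\eta)$. They depend continuously on $c$ and on the initial law, and
\[
\frac{dx_\theta^\pm}{d\theta}=-c\,(2wu+1-c)\,J'(w)=\pm\frac{\eta^2\delta_2}{\sqrt c}\Big[(1\pm\sqrt c)^2+O(\eta)\Big].
\]
Thus $0<x_1^-<x_0^-$ and $x_0^+<x_1^+$.

The same description of the support applies to the finite $N$ law in (B). So all eigenvalues of $X'X'^\dagger$ lie within $o(1)$ of $[x_0^-,x_0^+]$. By eq.~(\ref{k}), $\mu_1$ has positive mass strictly above $x_0^+$ and strictly below $x_0^-$. Both traces equal $N(1+\eta+o(1))$. Hence there is $\epsilon>0$ such that, with probability tending to one, the decreasingly ordered spectra satisfy
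\[
\lambda_i(\psi_s)>\lambda_i(\psi'_s)\quad\text{for }i\le\epsilon N,\qquad
\lambda_i(\psi_s)<\lambda_i(\psi'_s)\quad\text{for }i\ge(1-\epsilon)N.
\]
This proves the majorization inequality for $E_n$ when $n\le\epsilon N$ or $n\ge(1-\epsilon)N$.

For $0<v<1$, the minimum defining $\ell_1(v)$ is attained in $(x_1^-,x_1^+)$, where $k>0$. So $\ell_1-\ell_0$ has a positive lower bound on $[\epsilon,1-\epsilon]$. The partial sums $E_n$ of the two spectra equal $\ell_j(n/N)/(1+\eta)+o(1)$, uniformly in $n$ and in probability. The remaining inequalities follow, and $\lambda(\psi_s)\succ\lambda(\psi_s')$ with probability tending to one. \qed

\begin{thebibliography}{99}

\bibitem{nielsen} M. A. Nielsen, Phys. Rev. Lett. {\bf 83}, 436 (1999).

\bibitem{cffg} F. D. Cunden, P. Facchi, G. Florio and G. Gramegna, J. Phys. A {\bf 53}, 175303 (2020).

\bibitem{jkm} V. Jain, M. Kwan and M. Michelen, {\it Entangled states are typically incomparable}, arXiv:2406.03335.

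\bibitem{page} D. N. Page, Phys. Rev. Lett. {\bf 71}, 1291 (1993).

\bibitem{nmv} C. Nadal, S. N. Majumdar and M. Vergassola, J. Stat. Phys. {\bf 142}, 403 (2011).

\bibitem{vpo} P. Vivo, M. P. Pato and G. Oshanin, Phys. Rev. E {\bf 93}, 052106 (2016).

\bibitem{bhkrv} E. Bianchi, L. Hackl, M. Kieburg, M. Rigol and L. Vidmar, PRX Quantum {\bf 3}, 030201 (2022).

\bibitem{ss} D. Shekhar and P. Shukla, {\it Distribution of the entanglement entropies of non-ergodic quantum states}, arXiv:2402.01102.

\bibitem{ss23} D. Shekhar and P. Shukla, J. Phys. A {\bf 56}, 265303 (2023); arXiv:2310.12796 is a sequel.

\bibitem{noncentral} {\it Stochastic monotonicity of noncentral Wishart eigenvalues}, arXiv:2612.44485.

\bibitem{bg} A. Bufetov and V. Gorin, {\it Stochastic monotonicity in Young graph and Thoma theorem}, arXiv:1411.3307.

\bibitem{ow} R. O'Donnell and J. Wright, {\it Efficient quantum tomography}, Proc. 48th ACM Symposium on Theory of Computing (2016), p.~899.

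\bibitem{rosler} M. R\"osler, Commun. Math. Phys. {\bf 192}, 519 (1998); Duke Math. J. {\bf 98}, 445 (1999).

\bibitem{harris} T. E. Harris, Ann. Probab. {\bf 5}, 451 (1977).

\bibitem{hp} I. Herbst and L. Pitt, Probab. Theory Relat. Fields {\bf 87}, 275 (1991).

\bibitem{luraz} Z. Lu and O. Raz, Proc. Natl. Acad. Sci. USA {\bf 114}, 5083 (2017).

\bibitem{im} K. It\^o and H. P. McKean, {\it Diffusion Processes and their Sample Paths} (Springer, 1965), section 7.15.

\bibitem{moa} A. W. Marshall, I. Olkin and B. C. Arnold, {\it Inequalities: Theory of Majorization and Its Applications}, 2nd ed. (Springer, 2011).

\bibitem{rinott} Y. Rinott, Israel J. Math. {\bf 15}, 60 (1973).

\bibitem{strassen} V. Strassen, Ann. Math. Statist. {\bf 36}, 423 (1965); T. Kamae, U. Krengel and G. L. O'Brien, Ann. Probab. {\bf 5}, 899 (1977).

\bibitem{bru} M.-F. Bru, J. Multivariate Anal. {\bf 29}, 127 (1989).

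\bibitem{mp} M. B. Marcus and G. Pisier, {\it Random Fourier Series with Applications to Harmonic Analysis} (Princeton University Press, 1981).

\bibitem{ds} R. B. Dozier and J. W. Silverstein, J. Multivariate Anal. {\bf 98}, 678 (2007).

\bibitem{vlm} P. Vallet, P. Loubaton and X. Mestre, IEEE Trans. Inf. Theory {\bf 58}, 1043 (2012); P. Loubaton and P. Vallet, Electron. J. Probab. {\bf 16}, 1934 (2011).

\end{thebibliography}

\end{document}
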